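# A Short Regret Analysis of AAE-LCB for Cooperative Bandits with Constrained Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret guarantee for AAE-LCB, the cooperative bandit algorithm of Yang, Chen, Pasteris, Hajiesmaili, Lui and Towsley [1]. Apart from one use of Hoeffding's inequality, the proof is deterministic. A single count handles local arms, external arms and communication delays. The finite-time inequality printed in [1] needs a correction: we show that no algorithm satisfies it. We prove the corrected inequality with no loss in the leading constant or the delay terms. The same count removes a factor of $K$, the number of arms, from the leading term. With the standard parameters, it also gives the printed inequality on each fixed instance once the horizon is large.

## 1 Introduction

In the multi-agent bandit model of [1], agents act at different rates, and each observes rewards only on its own subset of arms. An agent that cannot observe the best arm must wait for others to sample it. The main theorem of [1] bounds the resulting regret for the AAE-LCB algorithm. We work with its general form, Theorem 3 in the supplement of [1], which extends Theorem 2 of that paper to delayed communication.

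The original proof has one analysis for local pulls and another for external pulls. The first relates the expected sample counts of different arms, corrects them for undelivered observations, and solves a system of inequalities with two branches. The second derives a separate bound on time.

We replace both by one question: *how late can an agent still have at most $u$ observations of the best arm?* Counting the decisions of the agents that observe this arm gives a deadline. When the confidence intervals are correct, every mistake either samples an arm that has few observations or occurs before such a deadline. Adding up these two kinds of mistakes proves the theorem.

Section 4 states the result and its exact relation to the printed bound. Section 5 contains the whole proof. Section 6 derives two improvements, and Section 7 shows why the printed bound has to be corrected.

## 2 Literature Review

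The closest work is [1]. The model, the algorithm and the division into Type-I and Type-II decisions come from there. So do the sample thresholds in Lemma 2 and the idea that agents observing the best arm sample it in about one of every $K$ decisions. Our Lemma 4 is a refined version of that idea, proved on each sample path.

The authors in [2] study agents that compete with their best local arm, while [3] studies communication among asynchronous agents with full access to the arms. Arm-access constraints on directed networks are considered in [4]. For cooperative elimination on graphs, [5] bounds individual regret by relating elapsed time to sample counts. These settings differ from ours, in which an agent may pull an arm that it cannot observe. We know of no later proof or correction of the theorem in [1].

Our tools are classical. Active arm elimination is due to [6]. Counting the pulls made below a sample threshold is familiar from [7], and allowing for undelivered observations is familiar from [8]. Integration over gap levels is used for sleeping bandits in [9]. That an agent can have bounded regret by relying on the exploration of others was shown in another model in [10], and Corollary 2 reflects the same effect. Section 7 uses the standard two-instance method [11].

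## 3 Model and Summary of Notations

**Model.** There is a set $\mathcal K$ of $K\ge2$ Bernoulli arms with means $\mu(k)$, and all rewards are independent. Fix an optimal arm $i^*$. Agent $j\in\mathcal A$ pulls one arm in each slot $t=l/\theta_j\le T$, for $l=1,\dots,N_j$, where $1/\theta_j$ is a positive integer.

The agent observes and broadcasts the reward if the arm is *local*, that is, belongs to a given nonempty set $\mathcal K_j$. Other arms are *external* and give no observation. Every arm is local to some agent. We call an agent a *scout* if $i^*$ is local to it.

An observation made in slot $s$ can be used only after slot $s$, and is available to all agents in every slot $t>s+D$. Thus $D=0$ means no delay. Individual delays may vary, provided they are fixed in advance or drawn independently of the rewards. The regret $R_T$ is the sum of the gaps of all arms pulled.

Table 1: Notations

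| Notation | Description |
|---|---|
| $\Delta_k$, $\Delta_{\min}$ | The gap $\mu(i^*)-\mu(k)$, and the smallest positive gap |
| $\Theta$ | $\sum_j\theta_j$ |
| $M_k$, $\Theta_k$ | Number and total rate of the agents to which $k$ is local |
| $M_*$, $\Theta_*$ | $M_{i^*}$, $\Theta_{i^*}$ |
| $\Gamma_j$, $W$ | $\max_{k\in\mathcal K_j}\Delta_k$, and $\sum_j\theta_j\Gamma_j$ |
| $\alpha>0$, $\delta_t\in(0,1]$ | Parameters of the algorithm |
| $L$ | $\alpha\log\delta^{-1}$, where $\delta=\min_{t\le T}\delta_t$ |
| $u_k$ | $8L/\Delta_k^2$, or $\infty$ if $\Delta_k=0$ |

Sums over $i$ run over suboptimal arms, and sums over $k$ run over all arms unless indicated otherwise. Since $\Gamma_j\le1$ and $\Gamma_j\le\sum_{k\in\mathcal K_j}\Delta_k$, we have
$$W\le\Theta\qquad\text{and}\qquad W\le\sum_i\Theta_i\Delta_i. \tag{1}$$

**The AAE-LCB algorithm.** At a decision in slot $t$, let $n(k)$ be the number of observations of arm $k$ that the deciding agent holds. The agent forms the closed interval of radius $\sqrt{\alpha\log\delta_t^{-1}/(2n(k))}$ around their average. If $n(k)=0$, the interval is $\mathbb R$. Let $\ell$ be the largest lower endpoint. The *candidates* at this decision are the arms whose upper endpoint is at least $\ell$.

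1. If some local arm is a candidate, pull a local candidate with the smallest $n(k)$.
2. Otherwise, pull an arm with lower endpoint $\ell$. Such an arm is a candidate, so it is external.

## 4 Main Result

In our notation, Theorem 3 of [1] asserts that
$$
\begin{aligned}
\mathbb E[R_T]\le{}&\sum_i\max\left\{\frac{4L}{\Delta_i}\Big(2+\frac{K\Theta_i}{\Theta_*}\Big)+F_i\Delta_i,\ \frac{12K\Theta_iL}{\Theta_*\Delta_i}+KD\Theta_i\Delta_i\right\}\\
&+\Big(1+\frac{\Theta_i}{\Theta_*}\Big)q_{\rm loc}+D\Theta .
\end{aligned}\tag{2}
$$
Here $F_i\in[0,D\Theta_i]$ is a delay term. The quantity $q_{\rm loc}$ is obtained from
$$q:=2\sum_{j\in\mathcal A}\sum_{l=1}^{N_j}\sum_{k\in\mathcal K}\frac{l\Theta_k}{\theta_j}\,\delta_{l/\theta_j}^{\alpha}$$
by restricting the inner sum to $\mathcal K_j$. For the standard parameters $\delta_t=1/t$ and $\alpha>2$, both $q$ and $q_{\rm loc}$ are bounded independently of $T$.

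**Theorem 1 (Regret of AAE-LCB with Delays).** *For every instance and horizon,*
$$
\mathbb E[R_T]\le\sum_i\left(\frac{4K(\Theta+\Theta_i)L}{\Theta_*\Delta_i}+KD\Theta_i\Delta_i\right)+\Big(1+\frac W{\Theta_*}\Big)q+D\Theta+C, \tag{3}
$$
*where $C:=\sum_iM_i\Delta_i+KM_*W/\Theta_*$ does not depend on $T$, $D$ or the parameters of the algorithm.*

Thus only the second branch of the maximum is needed, and its delay terms are unchanged. The index $i$ in the coefficient of $q_{\rm loc}$ is unbound in the printed formula. By (1), our coefficient is no larger, whether that term is meant to be summed over $i$ or to contain $\Theta$.

Theorem 1 corrects (2) in three places.

**Rate of external pulls.** In [1, Appendix E.1], the coefficient $12\Theta_i$ is the sum of $8\Theta_i$ for local pulls of $i$ and $4\Theta_i$ for external pulls. However, the agents to which $i$ is external have total rate $\Theta-\Theta_i$. With this rate the coefficient becomes $8\Theta_i+4(\Theta-\Theta_i)=4(\Theta+\Theta_i)$, exactly as in (3).

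**Rounding.** The constant $C$ accounts for agents acting at discrete, possibly simultaneous, times.

**Range of the union bound.** The algorithm and the argument in [1] use the intervals of all arms, so our union bound covers all arms. This replaces $q_{\rm loc}$ by $q$.

Theorem 2 shows that neither of the first two corrections can be omitted, for any algorithm. We make no such claim for the third.

## 5 Proofs and Analysis

### 5.1 Analysis of Confidence Intervals

A decision is *Type-I* if every interval of the deciding agent contains the true mean, and *Type-II* otherwise. Let $Q$ be the total number of Type-II decisions.

**Lemma 1.** $\mathbb E[Q]\le q$.

*Proof.* Condition on the delays, and fix an agent $j$, a slot $t$ and an arm $k$. List the observations of $k$ that reach $j$ by slot $t$, in the order in which they were generated. Whether a pull enters this list is determined before its reward is drawn. The list is therefore an initial segment of an i.i.d. sequence with mean $\mu(k)$, and its length is at most $t\Theta_k$.

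Hoeffding's inequality [12] states that an average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $r$ with probability at most $2e^{-2nr^2}$. For our radius this equals $2\delta_t^\alpha$. Summing over $1\le n\le t\Theta_k$, over arms and over decisions gives $q$. ∎

The remaining lemmas hold on every sample path.

**Lemma 2.** *Suppose that agent $j$ pulls arm $a$ in a Type-I decision.*

(a) *If $a$ is local, then $\min\{n(a),n(i^*)\}\le u_a$.*

(b) *If $a$ is external, then $n(i^*)\le u_a/4$ and $\Delta_a\le\Gamma_j$.*

(c) *If $j$ is a scout, then $a$ is local and $n(a)\le\min\{n(i^*),u_a\}$.*

*Proof.* The interval of arm $k$ has length at most $w(k):=\sqrt{2L/n(k)}$, read as $\infty$ if $n(k)=0$. All intervals are correct, so
$$\mu(i^*)-w(i^*)\le\ell\le\mu(i^*).$$
Since $a$ is a candidate, $\mu(a)\ge\ell-w(a)$. Hence $\Delta_a\le w(a)+w(i^*)$, which gives (a).

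If $a$ is external, then $\mu(a)\ge\ell>\mu(k)$ for every $k\in\mathcal K_j$. Hence $\Delta_a\le w(i^*)$ and $\Delta_a\le\Gamma_j$, which gives (b).

Finally, $i^*$ is a candidate, so a scout pulls a local arm with $n(a)\le n(i^*)$. Together with (a), this gives (c). ∎

### 5.2 Counting Decisions

**Lemma 3.** *Let arm $k$ be local to every agent in a set $\mathcal B$, and let $u\ge0$. These agents make at most $u+\sum_{j\in\mathcal B}(D\theta_j+1)$ pulls of $k$ with $n(k)\le u$.*

*Proof.* Consider a last such pull, in slot $t$. The agent making it has received all observations from before slot $t-D$, so at most $u$ of the pulls precede that slot. In slots $t-D,\dots,t$, agent $j$ acts at most $D\theta_j+1$ times. ∎

Define
$$c:=D\Theta_*+M_*,\qquad t_0:=\frac{Q+Kc}{\Theta_*},\qquad S(u):=\sum_k\min\{u,u_k\}\le Ku .$$

**Lemma 4 (Deadline).** *If some agent holds at most $u$ observations of $i^*$ in slot $t\le T$, then $t\le t_0+S(u)/\Theta_*$.*

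*Proof.* We count the decisions of the scouts before slot $t-D$. Scout $j$ makes at least $(t-D)\theta_j-1$ of them, so there are at least $\Theta_*t-c$ in total.

The given agent has received all observations from these slots. Hence at most $u$ of these decisions pull $i^*$, and all of them have $n(i^*)\le u$. By Lemma 2(c), those that are Type-I and pull an arm $k\ne i^*$ are local pulls with $n(k)\le\min\{u,u_k\}$. By Lemma 3, there are at most $\min\{u,u_k\}+c$ such pulls for each $k$. At most $Q$ decisions remain. Therefore
$$\Theta_*t-c\le S(u)+(K-1)c+Q. \qquad ∎$$

### 5.3 A Proof for Theorem 1

Call a Type-I pull of a suboptimal arm $i$ *exploring* if it is local and $n(i)\le u_i$, and *waiting* otherwise. By Lemma 3, the Type-II decisions and the exploring pulls together cost at most
$$Q+\sum_i\Big(\frac{8L}{\Delta_i}+D\Theta_i\Delta_i+M_i\Delta_i\Big). \tag{4}$$

By Lemma 2, scouts never wait. Moreover, a waiting pull of arm $i$ by agent $j$ has $\Delta_i\le\Gamma_j$ and $n(i^*)\le u_{ij}$, where $u_{ij}:=u_i$ if $i\in\mathcal K_j$ and $u_{ij}:=u_i/4$ otherwise. By Lemma 4, it occurs no later than $t_0+S(u_{ij})/\Theta_*$.

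Agent $j$ acts at most $\theta_jt$ times up to time $t$. So the number of its waiting pulls with gap greater than $x$ is at most
$$\theta_j\Big(t_0+\frac1{\Theta_*}\max_{i:\Delta_i>x}S(u_{ij})\Big).$$
The total cost of its waiting pulls is the integral of this number over $x\in[0,\Gamma_j]$, and is therefore at most
$$\theta_j\Gamma_jt_0+\frac{\theta_j}{\Theta_*}J_j,\qquad\text{where } J_j:=\int_0^{\Gamma_j}\max_{i:\Delta_i>x}S(u_{ij})\,dx. \tag{5}$$

We add (4) and (5) over all non-scouts $j$, and substitute the value of $t_0$. By (1), $KDW\le(K-1)D\sum_i\Theta_i\Delta_i+D\Theta$. This gives
$$R_T\le G+KD\sum_i\Theta_i\Delta_i+\Big(1+\frac W{\Theta_*}\Big)Q+D\Theta+C, \tag{6}$$
where
$$G:=\sum_i\frac{8L}{\Delta_i}+\sum_{j\text{ not a scout}}\frac{\theta_j}{\Theta_*}J_j .$$

Bounding the maximum in $J_j$ by a sum and using $S(u)\le Ku$, we get
$$J_j\le K\sum_i\Delta_iu_{ij}\le\sum_i\frac{4KL}{\Delta_i}\big(1+\mathbf 1\{i\in\mathcal K_j\}\big).$$
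The non-scouts have total rate $\Theta-\Theta_*$, and $8\le4K$. Hence
$$G\le\sum_i\frac{4KL}{\Delta_i}\Big(1+\frac{\Theta-\Theta_*+\Theta_i}{\Theta_*}\Big)=\sum_i\frac{4K(\Theta+\Theta_i)L}{\Theta_*\Delta_i}.$$
Taking expectations in (6) and applying Lemma 1 yields (3). ∎

## 6 Extension to Sharper Bounds

The factor $K$ in the leading term came from the estimate $S(u)\le Ku$. Integrating $S$ directly removes it.

**Corollary 1 (Leading Term without the Factor $K$).** *If the optimal arm is unique, the term $\sum_i4K(\Theta+\Theta_i)L/(\Theta_*\Delta_i)$ in (3) can be replaced by*
$$\frac{32\,\Theta}{\Theta_*}\sum_i\frac L{\Delta_i}.$$

*Proof.* If $\Delta_i>x\ge0$, then $S(u_{ij})\le\sum_k8L/\max\{x,\Delta_{\min},\Delta_k\}^2$. Since $\int_0^\infty\max\{x,b\}^{-2}dx=2/b$ for $b>0$,
$$J_j\le\frac{16L}{\Delta_{\min}}+\sum_i\frac{16L}{\Delta_i}\le\sum_i\frac{32L}{\Delta_i}.$$
Substituting this into the definition of $G$ proves the claim. ∎

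This recovers the printed leading term $\sum_i12K\Theta_iL/(\Theta_*\Delta_i)$, within a factor $8/3$, whenever every $\Theta_i\ge\Theta/K$. It is smaller by a factor of order $K$ when the $\Theta_i$ are comparable to $\Theta$.

**Corollary 2 (Large Horizons).** *Let $\delta_t=1/t$ and $\alpha>2$. On each fixed instance, as $T\to\infty$,*
$$\mathbb E[R_T]\le\sum_i\frac{8\alpha\log T}{\Delta_i}+O(1).$$
*In particular, (2) holds as printed for all sufficiently large $T$.*

*Proof.* We may assume that there is a suboptimal arm. Since $\mathbb E[Q]=O(1)$, the expectation of (4) has the stated form.

A waiting pull in slot $t$ is also a waiting pull for the horizon $t$, because shortening the horizon only lowers the thresholds $u_i$. Lemmas 2 and 4, applied with this horizon, give
$$\Theta_*t\le Q+Kc+\frac{8K\alpha\log t}{\Delta_{\min}^2}\le Q+\frac{\Theta_*t}2+O(1).$$
All waiting pulls thus occur by time $2Q/\Theta_*+O(1)$, and their expected number is $O(1)$.

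For the last claim, the first branch in (2) has a coefficient of $\log T$ strictly larger than $8\alpha/\Delta_i$. ∎

## 7 Necessity of the Corrections

**Theorem 2 (Counterexamples to the Printed Bound).** *Evaluate the bounds with $\delta_t=1/t$ and a fixed $\alpha>2$. For every algorithm and every integer $m\ge2$, there are instances with $K=3$ and $D=0$, and horizons, of each of the following kinds.*

(a) *The expected regret is at least $m^4/16$. The right side of (2) is $O(m^3\log m)$, even after adding $C$ and replacing $q_{\rm loc}$ by $q$.*

(b) *The expected regret is at least $(m-1)/2$. The right side of (2), and that of (3) without $C$, are $O(\log m)$.*

Both parts hold under either reading of the unbound index in (2).

### 7.1 A Proof for Theorem 2

(a) Take $m+1$ agents of rate 1. One has local set $\{1,2\}$ and the others have local set $\{3\}$. Let $T=m^6$ and $\varepsilon=1/(4m^3)$. Consider the two mean vectors
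$$\Big(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2,0\Big)\qquad\text{and}\qquad\Big(\frac{1-\varepsilon}2,\frac{1+\varepsilon}2,0\Big).$$
Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of all actions and observations.

Arms 1 and 2 are observed at most $T$ times in total. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P,\mathbb P')\le T\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4T\varepsilon^2=\frac14.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}<1/2$. So the arm $I$ pulled at any given decision satisfies
$$\mathbb P(I\ne1)+\mathbb P'(I\ne2)\ge\mathbb P(I\ne1)+\mathbb P'(I=1)\ge\frac12.$$
Each mistake costs at least $\varepsilon$. One of the two instances therefore has expected regret at least $(m+1)T\varepsilon/4\ge m^4/16$.

In both instances, $\Theta_*=1$ and $L=6\alpha\log m$. The arm with gap $\varepsilon$ has $\Theta_i=1$, while arm 3 has $\Theta_3=m$ and gap at least $1/2$. The first sum in (2) is thus $O(m^3\log m)$. Finally, $q=O(m^2)$, its coefficient is $O(m)$, and $C=O(m)$.

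(b) Take $m$ agents of rate $1/m$ with local set $\{1,2\}$, and one agent of rate 1 with local set $\{3\}$. Let $T=m-1$, and let the means be $(1,0,0)$ or $(0,1,0)$.

Only the last agent acts, and its observations are the same in both instances. Each of its pulls has gap 1 in at least one of them. One instance therefore has expected regret at least $(m-1)/2$. On the other hand, $\Theta=2$, every $\Theta_k$ and every positive gap equals 1, $L=O(\log m)$ and $q=O(1)$. Both stated right sides are thus $O(\log m)$. ∎

In part (a), the lower bound equals $\Theta/(64\,\Theta_*\Delta_{\min})$. On these instances, Corollary 1 is therefore optimal up to a logarithmic factor.
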